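\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{tv}}}
\newcommand{\politex}{\textsc{Politex}}

\title{A Short Proof of the Square-Root Regret Bound\\ for Regularized Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lazi\'c, Yin, Abbasi-Yadkori and Szepesv\'ari that \politex{} has $O(\sqrt T)$ regret with high probability in uniformly mixing average-reward Markov decision processes. The proof compares the rewards of each phase with the average reward of the \emph{preceding} policy. After this shift, a single scalar recursion accounts for the dynamics. No perturbation bound for stationary distributions or value functions is needed, and the only concentration result used is the Azuma--Hoeffding inequality for variables in $[0,1]$. The assumptions and parameters are unchanged, and the resulting bound is slightly smaller than the published one. We also give a short verification of the theorem's hypotheses for linear value functions.
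\end{abstract}

\section{Introduction}

Regularized policy iteration is a basic model-free method for learning in average-reward Markov decision processes (MDPs). Its \politex{} variant \citep{politex} works in phases: it runs a policy, estimates that policy's action values, and takes an exponential-weights step in every state. \citet{lazic2021} showed that the regret is $O(\sqrt T)$ with high probability, provided that the average of the value estimates is accurate.

Standard online learning arguments show that the policies have nearly optimal \emph{stationary} rewards on average. The harder task is to show that the agent actually collects these rewards. Phases may be as short as $O(\log T)$, so one cannot afford a constant mixing cost at every policy switch. In addition, each policy depends on the trajectory that precedes it. Existing analyses compare the rewards of phase $k$ with the average reward of the policy $\pi_k$ that produced them. They then pass from one phase to the next by proving that the stationary distribution, or the value function, is Lipschitz in the policy.

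We instead compare the rewards of phase $k+1$ with the average reward of $\pi_k$. This shift of index costs one phase of regret over the whole run. Seen from the start of phase $k$, the target is a fixed distribution, the chain has a whole phase in which to approach it, and the next policy can move the chain only slightly away from it. Thus two stationary distributions, or two value functions, never have to be compared.

Our main contribution is the resulting proof, which is given in full in Section~\ref{sec:regret}. Section~\ref{sec:linear} and the appendix concern the application to linear value functions and are not used in that proof.

\section{Setting and Notation}

An MDP has a finite or countable state space $\cX$, a finite action set $\cA$, rewards $r:\cX\times\cA\to[0,1]$, and a transition kernel $P$. A policy $\pi$ induces a Markov chain on state-action pairs with matrix $H_\pi((x,a),(x',a'))=P(x'|x,a)\pi(a'|x')$. We write distributions as row vectors and set $\tv{p-q}=\frac12\norm{p-q}_1$, so that for bounded $f$,
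\begin{equation}\label{eq:tv}
|\langle p-q,f\rangle|\le \tv{p-q}\,(\sup f-\inf f).
\end{equation}
The following is the mixing condition of \citet{lazic2021}, namely that every $H_\pi$ has ergodicity coefficient at most $\gamma$.

\begin{assumption}[Uniform mixing]\label{ass:mixing}
There is $\gamma<1$ such that $\tv{pH_\pi-qH_\pi}\le\gamma\tv{p-q}$ for all policies $\pi$ and all distributions $p,q$ on $\cX\times\cA$.
\end{assumption}

Each policy therefore has a unique stationary distribution $\nu_\pi=\mu_\pi\otimes\pi$, an average reward $J_\pi=\langle\nu_\pi,r\rangle$, and an action-value function $Q_\pi=\sum_{i\ge0}(H_\pi^ir-J_\pi)$. For any function $Q$ on $\cX\times\cA$, write $Q(x,\pi)=\sum_a\pi(a|x)Q(x,a)$. With $V_\pi(x)=Q_\pi(x,\pi)$, the Bellman equation reads
\begin{equation}\label{eq:bellman}
Q_\pi(x,a)=r(x,a)-J_\pi+\sum_{x'}P(x'|x,a)V_\pi(x').
\end{equation}
Let $\pi_*$ be an optimal policy, with average reward $J_*$ and stationary state distribution $\mu_*$. The agent follows a single trajectory $(x_t,a_t)$ and earns $r_t=r(x_t,a_t)$. Its regret is
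\[
R_T=\sum_{t=1}^T(J_*-r_t).
\]

We use the Azuma--Hoeffding inequality in the following form \citep[Appendix~A]{cesa2006}. If $Z_1,\dots,Z_n\in[0,1]$ are adapted to a filtration $(\cG_i)_{i\ge0}$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:azuma}
\sum_{i=1}^n\big(\E[Z_i|\cG_{i-1}]-Z_i\big)\le\sqrt{\tfrac n2\log(1/\delta)}.
\end{equation}

\section{Related Work}

\textbf{Regret bounds for average-reward MDPs.}
The idea of running an experts algorithm in each state is due to \citet{evendar2009}. With function approximation, \citet{politex} and \citet{hao2021} obtain regret $\widetilde O(T^{3/4})$ and $\widetilde O(T^{2/3})$, respectively, and \citet{wei2021} obtain $\widetilde O(\sqrt T)$ in expectation. \citet{chen2022} give high-probability bounds for constrained tabular problems. The recent analysis of policy mirror descent by \citet{arda2026} addresses convergence and sample complexity. Our treatment of the pseudo-regret is the standard one. It combines the performance difference identity \citep{cao1999}, a ``be the leader'' analysis of exponential weights \citep[cf.][]{kalai2005}, and the observation of \citet{lazic2021} that only the averaged estimation error matters.

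\textbf{Observed versus stationary rewards.}
We know of two earlier ways to obtain a $\sqrt T$ bound on this difference for algorithms of the \politex{} type. \citet{lazic2021} bound the increments of a Doob martingale for the visit counts, and control the expected counts with a perturbation theorem for stationary distributions. Their martingale calculation treats the transition matrices of later phases as fixed, although these depend on the data. The argument below accounts for this dependence. The second way, used by \citet{wei2020,wei2021}, telescopes the Bellman equation along the trajectory. It is also standard in adaptive Markov chain Monte Carlo, for which \citet{laitinen2024} give a streamlined account. It requires a uniform bound on the value functions, a Lipschitz estimate for $\pi\mapsto V_\pi$, and a summation by parts across phases. Our proof requires none of the three.

\textbf{Slowly changing Markov chains.}
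The tools that we use instead are known. \citet{evendar2009} track a slowly moving stationary distribution by a contraction recursion, for policy sequences that do not depend on the trajectory. Conditioning on an earlier time and comparing with the kernel in force at that time appears in \citet{roberts2007} and \citet{zou2019}. Splitting a sum into interleaved martingales is folklore. What we add is the observation that the regret can be re-indexed so that these tools suffice, with no need to convert back from the earlier policy to the current one.

\section{Algorithm}

\politex{} divides the horizon into $K$ phases of length $\tau$, so $T=K\tau$. The first policy $\pi_1$ is uniform. In phase $k$ the agent follows $\pi_k$. It then uses the data gathered so far to form an estimate $\widehat Q_k$ of $Q_k=\frac1k\sum_{i=1}^kQ_{\pi_i}$, and sets $\pi_{k+1}(a|x)\propto\exp(\eta k\widehat Q_k(x,a))$. The estimation method is arbitrary. In terms of the increments $\widehat Q_{\pi_k}=k\widehat Q_k-(k-1)\widehat Q_{k-1}$, the update is
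\begin{equation}\label{eq:update}
\pi_{k+1}(a|x)=\frac{\pi_k(a|x)\exp(\eta\widehat Q_{\pi_k}(x,a))}{\sum_{a'}\pi_k(a'|x)\exp(\eta\widehat Q_{\pi_k}(x,a'))}.
\end{equation}

\section{Regret Analysis of \politex}\label{sec:regret}

The remaining two hypotheses are also those of \citet{lazic2021}. Put $V_K=\frac1K\sum_{k=1}^KV_{\pi_k}$ and $\widehat V_K(x)=\frac1K\sum_{k=1}^K\widehat Q_{\pi_k}(x,\pi_k)$.\footnote{The factor $1/K$ is missing from their definition of $\widehat V_K$, but is used in their proof.}

\begin{assumption}[Boundedness]\label{ass:bounded}
For all $k\le K$ and all $x$, $\max_a\widehat Q_{\pi_k}(x,a)-\min_a\widehat Q_{\pi_k}(x,a)\le Q_{\max}$.
\end{assumption}

\begin{assumption}[Estimation error]\label{ass:error}
With probability at least $1-\delta$, both
\[
\E_{x\sim\mu_*}\big[\widehat V_K(x)-V_K(x)\big]
\qquad\text{and}\qquad
\E_{x\sim\mu_*}\big[Q_K(x,\pi_*)-\widehat Q_K(x,\pi_*)\big]
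\]
are at most $C\sqrt{\log(1/\delta)/K}$, where $C\ge0$ is a problem-dependent constant.
\end{assumption}

The bound is expressed through
\[
S_\delta(|\cA|,\mu_*)=\sqrt{\tfrac12\log|\cA|}+\sum_x\mu_*(x)\sqrt{\tfrac12\log\tfrac1{\delta\mu_*(x)}}.
\]

\begin{theorem}[Regret of \politex]\label{thm:regret}
Suppose that Assumptions~\ref{ass:mixing}--\ref{ass:error} hold, $\tau\ge\frac{\log T}{2\log(1/\gamma)}$, and $\eta=\frac{\sqrt{8\log|\cA|}}{Q_{\max}\sqrt K}$. Then, with $C_1=3C+5$ and with probability at least $1-3\delta$,
\[
R_T\le\frac{C_1(1+Q_{\max})\,S_\delta(|\cA|,\mu_*)\sqrt\tau}{1-\gamma}\sqrt T.
\]
\end{theorem}

This implies the theorem of \citet{lazic2021}, which has $(1-\gamma)^2$ in the denominator, probability $1-4\delta$, and an unspecified constant $C_1$ that likewise absorbs $C$.

\begin{proof}
Let $\bar r_k\in[0,1]$ be the mean of the rewards observed in phase $k$. Let $\cF_k$ be the history just before the first action of phase $k$ is drawn, which determines $\pi_k$, and write $\E_k=\E[\,\cdot\,|\cF_k]$. Pairing $J_{\pi_k}$ with $\bar r_{k+1}$ gives
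\begin{equation}\label{eq:decomp}
\frac{R_T}{\tau}
=\underbrace{\sum_{k=1}^K(J_*-J_{\pi_k})}_{\text{pseudo-regret}}
+\underbrace{\sum_{k=1}^{K-1}(J_{\pi_k}-\E_k\bar r_{k+1})}_{\text{bias}}
+\underbrace{\sum_{k=1}^{K-1}(\E_k\bar r_{k+1}-\bar r_{k+1})}_{\text{noise}}
+\underbrace{(J_{\pi_K}-\bar r_1)}_{\le1}.
\end{equation}
Set $\eps=\eta Q_{\max}=\sqrt{8\log|\cA|/K}$. By \eqref{eq:update} and Assumption~\ref{ass:bounded}, $\pi_{k+1}\ge e^{-\eps}\pi_k\ge(1-\eps)\pi_k$ entrywise. Hence
\begin{equation}\label{eq:slow}
\tv{\pi_{k+1}(\cdot|x)-\pi_k(\cdot|x)}\le\eps\qquad\text{for all $k$ and $x$.}
\end{equation}

\textbf{Bounding the pseudo-regret.}
This term vanishes if $|\cA|=1$, so let $\eta>0$. Fix a state $x$ and evaluate all policies at $x$. By \eqref{eq:update}, $\eta\widehat Q_{\pi_k}(x,\cdot)$ and $\log(\pi_{k+1}/\pi_k)$ differ by a constant. Since relative entropy is nonnegative,
\[
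\eta\big[\widehat Q_{\pi_k}(x,\pi_*)-\widehat Q_{\pi_k}(x,\pi_{k+1})\big]
=\Big\langle\pi_*-\pi_{k+1},\log\frac{\pi_{k+1}}{\pi_k}\Big\rangle
\le\Big\langle\pi_*,\log\frac{\pi_{k+1}}{\pi_k}\Big\rangle .
\]
The right side sums over $k$ to $\langle\pi_*,\log(\pi_{K+1}/\pi_1)\rangle\le\log|\cA|$. By \eqref{eq:tv} and \eqref{eq:slow}, replacing $\widehat Q_{\pi_k}(x,\pi_{k+1})$ with $\widehat Q_{\pi_k}(x,\pi_k)$ changes it by at most $\eps Q_{\max}$. Therefore
\[
K\big[\widehat Q_K(x,\pi_*)-\widehat V_K(x)\big]\le\frac{\log|\cA|}{\eta}+K\eps Q_{\max}=\tfrac98K\eps Q_{\max}.
\]
Averaging \eqref{eq:bellman} over $\mu_*\otimes\pi_*$ gives $J_*-J_\pi=\E_{x\sim\mu_*}[Q_\pi(x,\pi_*)-V_\pi(x)]$. So on the event of Assumption~\ref{ass:error},
\begin{equation}\label{eq:pseudo}
\text{pseudo-regret}=K\,\E_{x\sim\mu_*}\big[Q_K(x,\pi_*)-V_K(x)\big]\le\tfrac98K\eps Q_{\max}+2C\sqrt{K\log(1/\delta)}.
\end{equation}

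\textbf{Bounding the bias.}
Fix $k<K$. For $t$ in phase $k$ or $k+1$, let $p_t$ be the law of $(x_t,a_t)$ given $\cF_k$. If time $t+1$ lies in phase $j\in\{k,k+1\}$, then
\[
(p_{t+1}-p_tH_{\pi_k})(x,a)=\E_k\big[\mathbf 1\{x_{t+1}=x\}\,\big(\pi_j(a|x)-\pi_k(a|x)\big)\big].
\]
The policy $\pi_j$ may depend on the trajectory, but \eqref{eq:slow} holds on every trajectory. Summing absolute values thus gives $\tv{p_{t+1}-p_tH_{\pi_k}}\le\eps$. Since $\nu_{\pi_k}H_{\pi_k}=\nu_{\pi_k}$, Assumption~\ref{ass:mixing} yields
\begin{equation}\label{eq:recursion}
\tv{p_{t+1}-\nu_{\pi_k}}\le\gamma\,\tv{p_t-\nu_{\pi_k}}+\eps .
\end{equation}
This distance is at most $1$ at the first step of phase $k$, and every step of phase $k+1$ comes at least $\tau$ steps later. It is therefore at most $\gamma^\tau+\eps/(1-\gamma)$ throughout phase $k+1$. By \eqref{eq:tv}, the same quantity bounds $J_{\pi_k}-\E_k\bar r_{k+1}$. The condition on $\tau$ says that $\gamma^\tau\le T^{-1/2}$, so
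\begin{equation}\label{eq:bias}
\text{bias}\le\frac K{\sqrt T}+\frac{K\eps}{1-\gamma}.
\end{equation}

\textbf{Bounding the noise.}
The variable $\bar r_{k+1}$ is $\cF_{k+2}$-measurable. Apply \eqref{eq:azuma} to the odd $k$ with the filtration $\cF_1,\cF_3,\dots$, and to the even $k$ with $\cF_2,\cF_4,\dots$. Each sum has at most $K/2$ terms, so with probability at least $1-2\delta$,
\begin{equation}\label{eq:noise}
\text{noise}\le\sqrt{K\log(1/\delta)}.
\end{equation}

Now insert \eqref{eq:pseudo}, \eqref{eq:bias} and \eqref{eq:noise} into \eqref{eq:decomp}. As $\tau\sqrt K=\sqrt{\tau T}$ and $\sqrt T+\tau\le2\sqrt{\tau T}$, with probability at least $1-3\delta$,
\begin{equation}\label{eq:explicit}
R_T\le\Big[\Big(\tfrac98Q_{\max}+\tfrac1{1-\gamma}\Big)\sqrt{8\log|\cA|}+(2C+1)\sqrt{\log(1/\delta)}+2\Big]\sqrt{\tau T}.
\end{equation}
We may assume $\delta<1/3$, so that $\log(1/\delta)>1$. The stated form follows because $S_\delta(|\cA|,\mu_*)\ge\sqrt{\frac12\log|\cA|}+\sqrt{\frac12\log(1/\delta)}$, and both $9/2$ and $\sqrt2(2C+3)$ are at most $C_1$.
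\end{proof}

\section{Linear Value Functions}\label{sec:linear}

\citet{lazic2021} apply their theorem to least-squares Monte Carlo estimates under the next two conditions. For completeness, we verify Assumptions~\ref{ass:bounded} and~\ref{ass:error} in this case.

\begin{assumption}[Linear value functions]\label{ass:linear}
There are known features $\phi(x,a)\in\R^d$ with $\norm{\phi(x,a)}_2\le C_\Phi$ such that each policy has $Q_\pi(x,a)=\phi(x,a)^\top w_\pi$ for some $w_\pi\in\R^d$.
\end{assumption}

\begin{assumption}[Feature excitation]\label{ass:excite}
For some $\sigma>0$, every policy satisfies $\E_{\nu_\pi}[\phi\phi^\top]\succeq\sigma^2I$.
\end{assumption}

Let $C_w=\sup_\pi\norm{w_\pi}_2$. This is finite, since $\sigma\norm{w_\pi}_2\le\norm{Q_\pi}_\infty\le(1-\gamma)^{-1}$. Take $\tau=2mb$ for positive integers $m,b$. In phase $k$, for $j=1,\dots,m$, put $t_j=(k-1)\tau+2b(j-1)+1$ and $\phi_j=\phi(x_{t_j},a_{t_j})$, and define
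\[
\widehat J=\frac1m\sum_{j=1}^mr_{t_j+b},\qquad
G_j=\sum_{i=0}^b(r_{t_j+i}-\widehat J),\qquad
M=\sum_{j=1}^m\phi_j\phi_j^\top,\qquad
\widehat w_{\pi_k}=(M+\alpha I)^{-1}\sum_{j=1}^m\phi_jG_j .
\]
Call the phase \emph{good} if $M\succeq\frac14m\sigma^2I$. Set $\widehat Q_{\pi_k}=\phi^\top\widehat w_{\pi_k}$ in good phases and, as a safeguard, $\widehat Q_{\pi_k}=0$ otherwise. The next lemma is proved in Appendix~\ref{app:linear}.

\begin{lemma}[Estimation error for linear functions]\label{lem:linear}
Let Assumptions~\ref{ass:mixing}, \ref{ass:linear} and~\ref{ass:excite} hold, let $\delta<1/3$, and take
\[
\alpha=\sqrt{\tau/K},\qquad
m\ge1+8C_\Phi^2\sigma^{-2}\log(4dK/\delta),\qquad
b\ge\frac{\log(T\delta^{-1}(1-\gamma)^{-1})}{\log(1/\gamma)}.
\]
Then Assumption~\ref{ass:bounded} holds with $Q_{\max}=8C_\Phi b/\sigma$. With probability at least $1-\delta$, all phases are good and both bounds of Assumption~\ref{ass:error} hold with $C=14\,C_\Phi(\sigma+C_w)b/(\sigma^2\sqrt m)$.
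\end{lemma}

On this event the safeguard is never used. Hence \eqref{eq:explicit} holds with probability at least $1-3\delta$ with or without it, and choosing $m$ and $b$ logarithmic in $T/\delta$ gives regret $\widetilde O(\sqrt T)$. The lemma differs from its counterpart in \citet{lazic2021} in two ways. Our condition on $m$ is different, and includes a $\log K$ term for a union bound over phases. We also bound the two required scalar errors directly rather than the norm of the weight error, which avoids their factor $|\cA|$ in $C$.

\section{Discussion}

The proof of Theorem~\ref{thm:regret} uses the mixing rate only in the recursion \eqref{eq:recursion}. The one inequality \eqref{eq:slow} serves both the online learning step and that recursion. The bias and noise bounds use nothing else about the algorithm, so they apply to any phased method whose consecutive policies are close, however the policies depend on the data.

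Treating a whole phase as a single bounded variable makes the noise contribute order $\sqrt{\tau T}$ to the regret. This loses nothing in Theorem~\ref{thm:regret}, where the pseudo-regret bound already has that order. A method with long phases and much smaller pseudo-regret would call for concentration within phases as well.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2019)]{politex}
Y.~Abbasi-Yadkori, P.~Bartlett, K.~Bhatia, N.~Lazi\'c, C.~Szepesv\'ari, and G.~Weisz.
\politex: Regret bounds for policy iteration using expert prediction. In \emph{ICML}, 2019.

\bibitem[Arda and Eryilmaz(2026)]{arda2026}
E.~Arda and A.~Eryilmaz.
Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.

\bibitem[Cao(1999)]{cao1999}
X.-R. Cao.
Single sample path-based optimization of Markov chains. \emph{Journal of Optimization Theory and Applications}, 100(3), 1999.

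\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa2006}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Chen et~al.(2022)]{chen2022}
L.~Chen, R.~Jain, and H.~Luo.
Learning infinite-horizon average-reward Markov decision processes with constraints. In \emph{ICML}, 2022. arXiv:2202.00150.

\bibitem[Even-Dar et~al.(2009)]{evendar2009}
E.~Even-Dar, S.~M. Kakade, and Y.~Mansour.
Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3):726--736, 2009.

\bibitem[Hao et~al.(2021)]{hao2021}
B.~Hao, N.~Lazi\'c, Y.~Abbasi-Yadkori, P.~Joulani, and C.~Szepesv\'ari.
Adaptive approximate policy iteration. In \emph{AISTATS}, 2021. arXiv:2002.03069.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

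\bibitem[Laitinen and Vihola(2024)]{laitinen2024}
P.~Laitinen and M.~Vihola.
An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903, 2024.

\bibitem[Lazi\'c et~al.(2021)]{lazic2021}
N.~Lazi\'c, D.~Yin, Y.~Abbasi-Yadkori, and C.~Szepesv\'ari.
Improved regret bound and experience replay in regularized policy iteration. arXiv:2102.12611, 2021.

\bibitem[Roberts and Rosenthal(2007)]{roberts2007}
G.~O. Roberts and J.~S. Rosenthal.
Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{Journal of Applied Probability}, 44(2), 2007.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem[Wei et~al.(2020)]{wei2020}
C.-Y. Wei, M.~Jafarnia-Jahromi, H.~Luo, H.~Sharma, and R.~Jain.
Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In \emph{ICML}, 2020. arXiv:1910.07072.

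\bibitem[Wei et~al.(2021)]{wei2021}
C.-Y. Wei, M.~Jafarnia-Jahromi, H.~Luo, and R.~Jain.
Learning infinite-horizon average-reward MDPs with linear function approximation. In \emph{AISTATS}, 2021. arXiv:2007.11849.

\bibitem[Yu(1994)]{yu1994}
B.~Yu.
Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability}, 22(1), 1994.

\bibitem[Zou et~al.(2019)]{zou2019}
S.~Zou, T.~Xu, and Y.~Liang.
Finite-sample analysis for SARSA with linear function approximation. In \emph{NeurIPS}, 2019. arXiv:1902.02234.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

We use two standard results.
\begin{itemize}
\item \emph{Hoeffding's lemma} \citep[Appendix~A]{cesa2006}. A centered variable $Z$ confined to an interval of length $\ell$ satisfies $\E e^{sZ}\le e^{s^2\ell^2/8}$ for all $s\in\R$.
\item \emph{Matrix Chernoff bound} \citep[Section~5]{tropp2012}. If $S$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, and $\E S\succeq\lambda I$ with $\lambda>0$, then $S\succeq\frac\lambda2I$ with probability at least $1-de^{-\lambda/(8L)}$.
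\end{itemize}

\begin{proof}
Put $\kappa=2C_\Phi/\sigma$ and $B=\kappa(b+1)\le4C_\Phi b/\sigma$.

\textbf{Boundedness.}
Consider a good phase and a vector $u$ with $\norm u_2\le C_\Phi$. Then $u^\top\widehat w_{\pi_k}=\sum_jc_jG_j$, where $c_j=u^\top(M+\alpha I)^{-1}\phi_j$. These coefficients satisfy
\begin{equation}\label{eq:coef}
\sum_jc_j^2\le u^\top M^{-1}u\le\kappa^2/m,\qquad\text{and hence}\qquad\sum_j|c_j|\le\kappa .
\end{equation}
Since $|G_j|\le b+1$, the choice $u=\phi(x,a)$ gives $|\widehat Q_{\pi_k}(x,a)|\le B$. This proves Assumption~\ref{ass:bounded}.

\textbf{Independent segments.}
As in \citet{lazic2021}, we use blocking in the manner of \citet{yu1994}. All estimates and policies are functions of the $Km$ trajectory segments on the time intervals $[t_j,t_j+b]$. Given the earlier segments, the first pair of segment $j\ge2$ of phase $k$ has a law within $\gamma^b$ of $\nu_{\pi_k}$ in total variation. Start each such segment from a fresh draw from $\nu_{\pi_k}$ instead, and leave all other conditional laws unchanged. Coupling one segment at a time shows that the joint law changes by at most $Km\gamma^b\le\delta/2$. We work under the new law from now on.

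Given the earlier phases, the segments of phase $k$ are now independent. The matrix Chernoff bound, applied to $\sum_{j\ge2}\phi_j\phi_j^\top$ with $\lambda=(m-1)\sigma^2\ge m\sigma^2/2$, shows that the phase fails to be good with probability at most $\delta/(4K)$.

\textbf{Error in one phase.}
When all phases are good, each error in Assumption~\ref{ass:error} equals $\frac1K\sum_ku_k^\top(\widehat w_{\pi_k}-w_{\pi_k})$, with $u_k=\E_{\mu_*\otimes\pi_k}[\phi]$ for the first and $u_k=-\E_{\mu_*\otimes\pi_*}[\phi]$ for the second. Let $\cG_k$ be generated by the segments of earlier phases and the $m$ starting pairs of phase $k$. It determines $\pi_k$, $u_k$, $M$, and the coefficients $c_j$ for $u=u_k$.

Suppose that phase $k$ is good. Assumption~\ref{ass:mixing} gives $|H_\pi^ir-J_\pi|\le\gamma^i$. Adding the truncation error and the bias due to $\widehat J$, we get
\[
\big|\E[G_j|\cG_k]-\phi_j^\top w_{\pi_k}\big|\le\sum_{i>b}\gamma^i+(b+1)\gamma^b\le\frac{(b+1)\gamma^b}{1-\gamma}\le\frac{b+1}T .
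\]
Also, $\sum_jc_j\phi_j^\top w_{\pi_k}=u_k^\top w_{\pi_k}-\alpha u_k^\top(M+\alpha I)^{-1}w_{\pi_k}$. Together with \eqref{eq:coef}, this gives
\[
\big|\E[u_k^\top(\widehat w_{\pi_k}-w_{\pi_k})\,|\,\cG_k]\big|\le\frac BT+\frac{4\alpha C_\Phi C_w}{m\sigma^2}.
\]
For the fluctuation, let $\bar c=\frac1m\sum_jc_j$ and write
\[
u_k^\top\widehat w_{\pi_k}=\sum_{j=1}^m\Big(c_j\sum_{i=0}^br_{t_j+i}-(b+1)\,\bar c\,r_{t_j+b}\Big).
\]
Given $\cG_k$, the $m$ summands are independent. The $j$th lies in an interval of length $(b+1)(|c_j|+|\bar c|)$, and by \eqref{eq:coef} the squares of these lengths sum to at most $4B^2/m$. Define $\xi_k=u_k^\top\widehat w_{\pi_k}-\E[u_k^\top\widehat w_{\pi_k}|\cG_k]$ in good phases and $\xi_k=0$ otherwise. By Hoeffding's lemma, $\E[e^{s\xi_k}|\cG_k]\le e^{s^2B^2/(2m)}$.

\textbf{Averaging over phases.}
Since $\xi_k$ is $\cG_{k+1}$-measurable, these bounds multiply across phases. Markov's inequality then gives $\frac1K\sum_k\xi_k\le B\sqrt{2\log(8/\delta)/(Km)}$ with probability at least $1-\delta/8$, for each of the two choices of $u_k$. Under the original law, therefore, outside an event of probability $\frac\delta2+\frac\delta4+2\cdot\frac\delta8=\delta$, all phases are good and both errors are at most
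\[
B\sqrt{\frac{2\log(8/\delta)}{Km}}+\frac BT+\frac{4\sqrt{2b}\,C_\Phi C_w}{\sigma^2\sqrt{Km}}
\le\frac{14\,C_\Phi(\sigma+C_w)b}{\sigma^2}\sqrt{\frac{\log(1/\delta)}{Km}} .
\]
The last step uses $T\ge\sqrt{Km}$, $\log(1/\delta)>1$, and $\log(8/\delta)\le3\log(1/\delta)$.
\end{proof}

\end{document}
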